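# Concave Likelihoods Force Convex Potentials: A Classification of Universal Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive flows, convex potential flows and their blockwise hybrids share two properties: one layer is universal, and the log-likelihood is concave as a function of the map. We prove that there are no other such families. Every convex family of diffeomorphisms of $\mathbb R^d$ that is closed under input shifts, is universal in total variation and has a concave log-likelihood is, in fixed linear coordinates, block autoregressive with convex potential blocks. There are exactly $2^{d-1}$ maximal families, one for each list of block sizes. Most of this structure comes from invertibility alone. If concavity is replaced by the requirement that averages of flows be injective, the family is still block autoregressive, and every block of size other than two is a monotone operator. An explicit universal family in the plane shows that this exception is necessary. Our hypotheses involve no transport cost and no uniqueness or stability of the fitted map.

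## 1 Introduction

A normalizing flow (Rezende & Mohamed, 2015) describes a distribution by an invertible map that sends it to a Gaussian. Many maps describe the same distribution, so an architecture must choose among them. Huang et al. (2021) asked which choice is natural, and proposed gradients of convex functions (CP-Flows). They proved that this choice is universal and recovers the optimal transport map. These results show that convex potentials suffice. They leave open what the alternatives are.

On the line there are no alternatives, because a continuous injection is increasing or decreasing. In higher dimension, injectivity of one map says very little. But the increasing maps of the line have a second property: their averages are still injective. This is a property of a whole family, and it makes sense in any dimension. It holds whenever invertibility is certified by a convex constraint on the map, and it is a prerequisite for training to be a convex problem.

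We show that this property, together with universality and a bias on the input, extends the one-dimensional statement to all dimensions. Such a family orders the variables into blocks, is autoregressive across blocks, and is monotone within each block, with one exception in size two (Theorem 2). If the log-likelihood is also concave, the exception disappears and each block is a CP-Flow (Theorem 4). If moreover the architecture treats the coordinates and their signs symmetrically, only CP-Flows remain (Corollary 5).

The triangular structure and the quadratic transport cost are both conclusions. Thus the Knothe–Rosenblatt and Brenier maps are the two ends of a finite and complete list.

## 2 Background: Universal Flows and Monotone Transport

A *flow* is a homeomorphism $f$ of $\mathbb R^d$, read as a map from data to latent variables. In every dimension, $\gamma$ denotes the standard Gaussian measure and $\varphi$ its density. The model distribution is $\mu_f=(f^{-1})_\#\gamma$. If $f$ is a $C^1$ diffeomorphism, its density is
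$$p_f(x)=\varphi(f(x))\,|\det Df(x)|.$$
A flow is *monotone* if $(x-y)\cdot(f(x)-f(y))\ge0$ for all $x,y$. It is a *CP-Flow* if it is the gradient of a convex function.

**Universal Flows.** A family $\mathcal F$ is *universal* if every distribution with a density is a total variation (TV) limit of distributions $\mu_f$ with $f\in\mathcal F$. By Pinsker's inequality, it is enough to approximate all Gaussian mixtures in KL divergence. The family is *weakly universal* if the $\mu_f$ are weakly dense in the set of all probability measures. Universal families are weakly universal.

**Optimal Transport.** We use the following form of Brenier's theorem.

**Theorem 1** (Brenier, 1991; McCann, 1995). *Let $\mu,\nu$ be probability measures on $\mathbb R^d$, where $\mu$ has a density. Exactly one coupling of $\mu$ and $\nu$ has cyclically monotone support. It is induced by the gradient of a convex function, which pushes $\mu$ to $\nu$.*

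The other classical construction is the triangular map of Rosenblatt (1952) and Knothe (1957), which is a limit of Brenier maps for anisotropic costs (Carlier et al., 2010). Convex formulations of density fitting with these maps appear in Kim et al. (2013) and Marzouk et al. (2016). The underlying concavity is that of McCann (1997).

De Lara & Ganassali (2025) compare three given notions of multivariate monotone matching and determine when they agree. Nurbekyan et al. (2020) characterize by separating half-spaces the maps whose interpolation with the identity is injective. Our proof starts with the same separation step, applied to a whole family. We know of no earlier result that derives triangular or potential structure from convexity and universality.

## 3 Convex Families of Flows

### 3.1 Modeling

We consider three properties of a family $\mathcal F$ of flows.

- It is **shift-invariant** if $f(\cdot+a)\in\mathcal F$ for all $f\in\mathcal F$ and $a\in\mathbb R^d$. This holds for any network that reads its input through affine layers with free biases.
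- It is **averageable** if every finite convex combination of its members is injective. The combination need not belong to $\mathcal F$.
- It has **concave likelihood** if it is a convex set of $C^1$ diffeomorphisms and $f\mapsto\log p_f(x)$ is concave for every $x$. Equivalently, maximum likelihood is a convex problem in $f$ for every data set.

The third property implies the second. It concerns the map, or the weights of a linear last layer, and says nothing about hidden weights.

Two families are *equivalent* if one is obtained from the other by replacing each $f$ with $x\mapsto Qf(Px)$, for a fixed orthogonal $Q$ and a fixed invertible $P$. Equivalence preserves the three properties and universality.

### 3.2 Block-triangular CP-Flows

Let $\mathbf d=(d_1,\dots,d_m)$ be positive integers with sum $d$, and split $x$ and $f$ into blocks of these sizes. A flow is *block triangular of type $\mathbf d$* if each $f_j$ depends only on $x_1,\dots,x_j$. Its *$j$-th sections* are the maps $f_j(a,\cdot)$ of $\mathbb R^{d_j}$, where $a=(x_1,\dots,x_{j-1})$ is fixed.

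Let $\mathcal C_{\mathbf d}$ be the family of $C^1$ diffeomorphisms of the form
$$f(x)=\big(\nabla_{x_1}F_1(x_1),\ \nabla_{x_2}F_2(x_1,x_2),\ \dots,\ \nabla_{x_m}F_m(x_1,\dots,x_m)\big),$$
where $F_j$ is convex in $x_j$.

### 3.3 Connection to existing flows

**Convex potential and autoregressive flows.** The type $(d)$ gives the flows of Huang et al. (2021). The type $(1,\dots,1)$ gives increasing autoregressive flows with a fixed variable order, such as one layer of the model of Huang et al. (2018).

**Conditional flows.** Intermediate types give conditional Brenier maps (Carlier et al., 2016). Block-triangular monotone maps are used for conditional sampling by Baptista et al. (2024).

**Residual and monotone flows.** A contractive residual block (Behrmann et al., 2019) and a block of a monotone flow (Ahn et al., 2022) are strictly monotone. Such blocks form averageable families, although they need not be gradients.

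## 4 Theoretical Analyses

We first determine what invertibility imposes, and then what concavity adds. The proofs are in Appendices A–E.

If averages are injective, then for each $w$ all increments $f(x+w)-f(x)$ lie in one half-space. Fitting two narrow modes shows that its normal $n(w)$ is generically unique. Fitting several modes shows that each latent direction orders the data by a linear functional. A functional equation then forces $n$ to be the direction of a linear map, unless its values span a plane. Write $\omega(\theta)=(\cos\theta,\sin\theta)$.

**Theorem 2 (Monotonicity).** *Let $\mathcal F$ be shift-invariant, averageable and universal. Then it is equivalent to a family of block-triangular flows of one common type $\mathbf d$, with the following properties.*

*(a) If $d_j\ne2$, all $j$-th sections are monotone.*

*(b) If $d_j=2$, there is a nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\psi(\theta+\pi)=\psi(\theta)+\pi$ such that every $j$-th section $g$ satisfies*
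$$\omega(\psi(\theta))\cdot\big(g(x+t\omega(\theta))-g(x)\big)\ge0\qquad\text{for all }x,\ \theta\text{ and }t\ge0.$$

*The same holds for generators, that is, with $\mu_f$ replaced by $f_\#\gamma$, and with $P$ orthogonal and $Q$ invertible.*

**N.B.** The theorem needs no differentiability. Every type occurs, since the block-triangular flows with strictly monotone sections are averageable and include $\mathcal C_{\mathbf d}$. Some hypothesis such as shift invariance is needed for a conclusion in linear coordinates, because precomposing with a fixed nonlinear diffeomorphism preserves all the other properties.

Monotone blocks need not be gradients, but they cannot avoid approximating them.

**Proposition 3 (Minimality).** *Let $\mathcal G$ be a shift-invariant, weakly universal family of monotone flows. Then every CP-Flow is a locally uniform limit of members of $\mathcal G$.*

Universality therefore forces the diagonal Jacobian blocks to vary in all symmetric directions. Concavity limits them from the other side, since $\log\det$ has positive second derivative at the identity in every skew-symmetric direction. The two bounds meet exactly, which leads to our main result.

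**Theorem 4 (Classification).** *Let $d\ge1$.*

*(a) Every shift-invariant, universal family with concave likelihood is equivalent to a subfamily of some $\mathcal C_{\mathbf d}$.*

*(b) Each $\mathcal C_{\mathbf d}$ is shift-invariant and universal, and has concave likelihood.*

*(c) The $2^{d-1}$ families $\mathcal C_{\mathbf d}$ are maximal with these properties and pairwise inequivalent.*

**Corollary 5.** *Let $\mathcal F$ be as in Theorem 4(a). Suppose it is also closed under $f\mapsto Q^\top f(Q\,\cdot)$ for every signed permutation matrix $Q$. Then $\mathcal F$ or $-\mathcal F$ consists of CP-Flows.*

## 5 A Planar Example

Let $\mathcal E$ be the set of $C^1$ maps $f$ of $\mathbb R^2$ for which there is an $\varepsilon>0$ such that, everywhere,
$$\partial_1f_1\ge\varepsilon,\qquad \partial_2f_1\ge\varepsilon,\qquad \partial_1f_2\le-\varepsilon,\qquad \partial_2f_2\ge\varepsilon .$$
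Here invertibility is certified by a sign pattern of the Jacobian.

**Proposition 6.** *The family $\mathcal E$ is a convex, shift-invariant, universal family of diffeomorphisms. It is equivalent neither to a family of monotone flows nor to a family of triangular flows.*

So case (b) of Theorem 2 cannot be merged with case (a), and concavity cannot be dropped from Theorem 4 even if the conclusion is weakened to monotone blocks.

## 6 Conclusion

Among shift-invariant universal families, a convex training problem forces a flow to be a block-triangular CP-Flow. Injectivity of averages alone forces block-triangular monotonicity outside planar blocks. We have not determined exactly which functions $\psi$ occur in Theorem 2(b). A quantitative version for networks of finite width is also left open.

## A Separating Directions

For a family $\mathcal G$ of flows of $\mathbb R^d$ and $w\ne0$, put
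$$N(w)=\{n\in S^{d-1}:\ n\cdot(f(x+w)-f(x))\ge0\ \text{ for all }f\in\mathcal G,\ x\in\mathbb R^d\}.$$
Call $\mathcal G$ *admissible* if it is shift-invariant and weakly universal and every $N(w)$ is nonempty. The family in Theorem 2 is admissible. Indeed, by shift invariance its increments are the vectors $f(w)-f(0)$, and averageability says that their convex hull omits $0$.

Throughout this appendix $\mathcal G$ is admissible. The correspondence $N$ has a closed graph, and $N(-w)=-N(w)$. Let $R$ be the set of $w$ for which $N(w)$ is a single vector $n(w)$. By compactness,
$$w_k\to w\in R,\quad n_k\in N(w_k)\quad\Longrightarrow\quad n_k\to n(w).\tag{1}$$

Call $w$ *regular* if, whenever $w_k\to w$, every element of $N(w)$ is a limit of elements of $N(w_k)$. Points of $R$ are regular. The regular points form a residual set, by the argument of Fort (1951): for $e$ in a countable dense subset of the sphere, the functions $w\mapsto\operatorname{dist}(e,N(w))$ are lower semicontinuous, and their common continuity points are regular.

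Let $\Pi_f$ be the law of $(f^{-1}(Z),Z)$, where $Z\sim\gamma$. A *limit coupling* is a weak limit $\Pi$ of measures $\Pi_{f_k}$ with $f_k\in\mathcal G$. By weak universality and tightness, every probability measure is the first marginal of a limit coupling. Each point of $\operatorname{supp}\Pi$ is a limit of points $(x_k,f_k(x_k))$. Hence, if $(x,z),(y,z')\in\operatorname{supp}\Pi$ and $x-y$ is regular, then
$$n\cdot(z-z')\ge0\qquad\text{for every }n\in N(x-y).\tag{2}$$
When the first marginal has finite support, the *cells* $\{z:(x,z)\in\operatorname{supp}\Pi\}$ of its atoms $x$ are nonempty and closed. Their union has full Gaussian measure, so they cover $\mathbb R^d$.

**Lemma 1.** *(a) The set $R$ is residual. (b) If $w_1,\dots,w_k\in R$ sum to zero, no vector $e$ has $e\cdot n(w_i)>0$ for all $i$.*

*Proof.* (a) Let $w$ be regular, and take a limit coupling for $(\delta_0+\delta_w)/2$. By (2), each $n\in N(w)$ is the normal of a hyperplane separating the two cells. The cells cover $\mathbb R^d$, so the cell of $w$ is a half-space with inner normal $n$. This determines $n$.

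(b) Choose points $x_i$, indexed cyclically, with $x_{i+1}-x_i=w_i$. Take a limit coupling for $\frac1k\sum_i\delta_{x_i}$. By (2), $n(w_i)\cdot z$ is bounded above on the cell of $x_i$. If such an $e$ existed, $te$ would lie in no cell for large $t$. ∎

By Baire's theorem there is an invertible matrix $P_0$ with
$$\mathcal D:=P_0\mathbb Q^d\setminus\{0\}\subset R.$$
Call $e\in\mathbb R^d$ *generic* if $e\cdot n(w)\ne0$ for all $w\in\mathcal D$. Almost every $e$ is generic.

**Lemma 2.** *(a) For each generic $e$ there is a vector $u_e$, with $u_{-e}=-u_e$, such that*
$$\operatorname{sgn}(e\cdot n(w))=\operatorname{sgn}(u_e\cdot w)\qquad\text{for all }w\in\mathcal D.\tag{3}$$
*(b) (Cone rule.) Let $w_1,\dots,w_k\in\mathcal D$, and suppose the $n(w_i)$ lie in an open half-space bounded by a hyperplane through $0$. If $w$ is a positive rational combination of the $w_i$, then $w\in\mathcal D$ and $n(w)$ is a nonnegative combination of the $n(w_i)$.*

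*Proof.* (a) Let $S=\{w\in\mathcal D:e\cdot n(w)>0\}$. By Lemma 1(b), applied with repetitions, no positive rational combination of elements of $S$ vanishes. A nonempty rational polytope contains a rational point, so $0\notin\operatorname{conv}S$. Thus some $u_e\ne0$ is nonnegative on $S$. By (1), $S$ is relatively open in the dense set $\mathcal D$, so $u_e$ is positive on $S$. Since $n$ is odd, (3) follows, and $-u_e$ serves for $-e$.

(b) Let $e$ be generic and positive on all $n(w_i)$. By (3), $u_e\cdot w>0$, so $w\ne0$ and $e\cdot n(w)>0$. Such $e$ are dense in the cone dual to the $n(w_i)$. The claim follows by duality. ∎

Put $E=\operatorname{span}n(\mathcal D)$ and $U=\operatorname{span}\{u_e:e\text{ generic}\}$. By (1), $E=\operatorname{span}n(R)$. We call $\dim E$ the *rank* of $\mathcal G$.

**Lemma 3.** *We have $\dim U=\dim E$. For $f\in\mathcal G$, the orthogonal projection of $f(x)$ on $E$ depends only on the orthogonal projection of $x$ on $U$.*

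*Proof.* A linear subspace of $\mathbb R^k$ that meets every open orthant is all of $\mathbb R^k$. If $n(w_1),\dots,n(w_k)$ are independent, the vectors $(e\cdot n(w_i))_i$ with $e$ generic meet every open orthant. By (3), so do the vectors $(u_e\cdot w_i)_i$. Hence $\dim U\ge k$. Likewise, if $u_{e_1},\dots,u_{e_k}$ are independent, letting $w$ range over $\mathcal D$ in (3) gives $\dim E\ge k$.

Let $0\ne v\perp U$, $w\in\mathcal D$ and $\varepsilon>0$. Then $v+\varepsilon w\neq0$ by (3). Choose $w_k\in\mathcal D$ tending to $v+\varepsilon w$ such that $n(w_k)$ has a limit $n^*$. For generic $e$, the sign of $u_e\cdot w_k$ is eventually that of $u_e\cdot w$. Thus $(e\cdot n^*)(e\cdot n(w))\ge0$ for all generic $e$, which forces $n^*=n(w)$.

So $n(w)\in N(v+\varepsilon w)$. Letting $\varepsilon\to0$ gives $n(w)\in N(v)$. This holds for every $w\in\mathcal D$ and its negative, so $f(x+v)-f(x)\perp E$. ∎

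## B Monotonicity Proof

The next lemma represents a family of orders by a bilinear form. It is in the spirit of Gilboa & Schmeidler (2003), who assume a diversity axiom that is not available here.

**Lemma 4.** *Let $\mathcal G$ be admissible on $\mathbb R^d$, of full rank $d\ne2$. Then there is an invertible matrix $A$ such that $Aw$ is a positive multiple of $n(w)$ for all $w\in\mathcal D$. Consequently all the maps $f\circ A^{-1}$ and $A^\top f$, with $f\in\mathcal G$, are monotone.*

*Proof.* For $d=1$ this is (3), so let $d\ge3$. Fix $w_1,w_2,w_3\in\mathcal D$ such that the $n_i=n(w_i)$ are independent. For generic $e$, the numbers $\ell_i=e\cdot n_i$ and $\lambda_i=u_e\cdot w_i$ are nonzero and have the same sign.

*Step 1: ratios are monotonically related.* Suppose $\ell_i\ell_j$ has the same sign at generic $e$ and $e'$, and $|\ell_i/\ell_j|(e)<|\ell_i/\ell_j|(e')$. We claim that $|\lambda_i/\lambda_j|(e)\le|\lambda_i/\lambda_j|(e')$.

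Changing the signs of $w_i,w_j,e'$, we may assume that $\ell_i,\ell_j>0$ at both points. If the claim fails, some rational $t>0$ gives $w=w_i-tw_j$ with $u_e\cdot w>0>u_{e'}\cdot w$. By the cone rule, $n(w)=an_i-bn_j$ with $a,b\ge0$. Then (3) gives $a>0$ and $(\ell_i/\ell_j)(e)>b/a>(\ell_i/\ell_j)(e')$, a contradiction.

A monotone relation on $\mathbb R$ with dense domain agrees with a nondecreasing function outside a countable set of arguments. So there are nondecreasing functions $G^\pm_{ij}:\mathbb R\to\mathbb R$ such that, for almost every $e$,
$$\log|\lambda_i/\lambda_j|=G_{ij}^{\operatorname{sgn}(\ell_i\ell_j)}\big(\log|\ell_i/\ell_j|\big).$$

*Step 2: a power law.* Fix the signs of $\ell_1,\ell_2,\ell_3$. The three corresponding functions satisfy Pexider's equation
$$G_{12}(s)+G_{23}(t)=G_{13}(s+t)\quad\text{for almost every }(s,t).$$
Differentiating in the sense of distributions shows that they are affine with a common slope $\alpha\ge0$. Sign patterns that differ in one place share one of the functions, so $\alpha$ does not depend on the pattern.

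Let $\delta_{ij}$ be the constant $G^-_{ij}-G^+_{ij}$. Flipping each sign of $(+,+,+)$ in turn gives $\delta_{12}=\delta_{13}$, $\delta_{12}+\delta_{23}=0$ and $\delta_{23}=\delta_{13}$. So all three vanish. Hence there are constants $c_i>0$ and a function $\kappa>0$ with
$$\lambda_i=\kappa(e)\,c_i\operatorname{sgn}(\ell_i)|\ell_i|^\alpha\qquad\text{for almost every }e.$$

*Step 3: $\alpha=1$.* Let $n^*$ be a limit point of $n(\sum_it_iw_i)$ as the rational numbers $t_i$ tend to $1/c_i$. By (3), $e\cdot n^*\ge0$ almost everywhere on the open set
$$O=\Big\{e:\ \ell_1\ell_2\ell_3\ne0,\ \ \sum_i\operatorname{sgn}(\ell_i)|\ell_i|^\alpha>0\Big\}.$$
Therefore $e\cdot n^*>0$ on all of $O$. Consider the three vectors in $\operatorname{span}(n_1,n_2,n_3)$ for which $(\ell_1,\ell_2,\ell_3)$ is a permutation of $(1,1,-2)$. They sum to zero. If $\alpha<1$ they lie in $O$, and if $\alpha>1$ their negatives do. Both cases are impossible.

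*Step 4.* We have shown that the positive functions $e\mapsto(u_e\cdot w)/(e\cdot n(w))$ are proportional, almost everywhere, for any two members of a triple as above. Any $w,w'\in\mathcal D$ with $n(w)\ne\pm n(w')$ belong to such a triple. Other pairs can be compared through a third point. Since $\mathcal D$ is countable, there are positive functions $\kappa$ and $c$ such that, for almost every $e$,
$$u_e\cdot w=\kappa(e)\,c(w)\,e\cdot n(w)\qquad\text{for all }w\in\mathcal D.$$
Choose a basis $e_1,\dots,e_d$ of such vectors, and define $A$ by $e_k\cdot Aw=u_{e_k}\cdot w/\kappa(e_k)$. Then $Aw=c(w)n(w)$ on $\mathcal D$, and $A$ is onto by full rank. Finally, $Aw\cdot(f(x+w)-f(x))\ge0$ extends from $\mathcal D$ to all $w$ by continuity. ∎

**Proof of Theorem 2.** We first show, by induction on $d$, that after an equivalence:

> (∗) $\mathcal F$ is block triangular of some type $\mathbf d$, and for each $j$ the family $\mathcal G_j$ of $j$-th sections is admissible of full rank $d_j$.

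Let $r\ge1$ be the rank of $\mathcal F$. If $r=d$ there is nothing to prove. Otherwise rotate both spaces so that $E$ and $U$ are spanned by the first $r$ coordinate vectors. By Lemma 3,
$$f(x_1,x_2)=(f_1(x_1),f_2(x_1,x_2)),\qquad x_1\in\mathbb R^r.$$
Each $f_2(a,\cdot)$ is injective, so it has open image by invariance of domain. For fixed $b$, these images partition $\mathbb R^{d-r}$ as $a$ ranges over $f_1^{-1}(b)$. By connectedness there is exactly one such $a$. Hence $f_1$ and all $f_2(a,\cdot)$ are flows. The measure $\mu_f$ has first marginal $\mu_{f_1}$ and conditional laws $\mu_{f_2(a,\cdot)}$.

The family $\mathcal G_1=\{f_1\}$ is shift-invariant and universal. At the projection of any $w\in\mathcal D$, its set of separating directions is $\{n(w)\}$. These projections are dense, so by the closed graph property $\mathcal G_1$ is admissible. Its rank is $r$.

The family $\mathcal F'=\{f_2(a,\cdot):f\in\mathcal F,\ a\in\mathbb R^r\}$ is shift-invariant, and each member can be written with $a=0$. A convex combination of members of $\mathcal F$ is injective on $\{x_1=0\}$ and has constant first block there. So $\mathcal F'$ is averageable.

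It is also universal. If $\mathrm{TV}(\mu_f,\gamma\otimes q)<\varepsilon$, replacing the first marginal of $\mu_f$ by $\gamma$ costs less than $\varepsilon$. Hence
$$\int\mathrm{TV}(\mu_{f_2(a,\cdot)},q)\,\gamma(da)<2\varepsilon,\tag{4}$$
and some section is within $2\varepsilon$ of $q$. The induction hypothesis for $\mathcal F'$ now gives (∗).

Part (a) follows by applying Lemma 4 to each $\mathcal G_j$ with $d_j\neq2$.

For (b), work in $\mathcal G_j$ and choose $w_1,w_2\in\mathcal D$ with independent normals $n_1,n_2$. By the cone rule, $w_1,w_2$ are independent. Reflect the data block, if necessary, so that the two bases have the same orientation. The cone rule sends the quadrants spanned by $\pm w_1,\pm w_2$ into the corresponding quadrants spanned by $\pm n_1,\pm n_2$, and it preserves betweenness of directions within each quadrant. So the angle of $n(w)$ is a nondecreasing function $\psi$ of the angle of $w\in\mathcal D$, with $\psi(\theta+\pi)=\psi(\theta)+\pi$. Extend $\psi$ by one-sided limits and use the closed graph of $N$.

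*Generators.* Only Lemma 1 needs a new proof. Suppose that $w_1,\dots,w_k$ are regular and sum to zero, and that $e\cdot n_i>0$ for some $n_i\in N(w_i)$. Take a limit of the input–output couplings along which the output law tends to $(\delta_0+\delta_e)/2$. Its two cells $C_0,C_e$ are nonempty closed sets covering the input space.

By regularity there are $\delta>0$ and open sets $W_i\ni w_i$ such that each $N(w)$ with $w\in W_i$ contains a vector $n$ with $e\cdot n\ge\delta$. Approximating by points of graphs, as for (2), gives $C_e+W_i\subset C_e\setminus C_0$. But $W_1+\dots+W_k$ is a neighborhood of $0$. So $C_e$ is open, closed and disjoint from $C_0$, which is impossible.

This proves Lemma 1(b). If $w$ is regular and $n\ne n'$ lie in $N(w)$, apply the same argument to $w,-w$ and $n,-n'$, with $e=n-n'$. This proves Lemma 1(a). The rest is unchanged, using $A^\top f$ in Lemma 4. ∎

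## C Minimality Proof

We use the following case of the Prékopa–Leindler inequality. If $B,C$ are closed convex sets with $\gamma(B)=\gamma(C)>0$, then
$$\gamma\big(\tfrac12(B+C)\big)\ge\gamma(B),\qquad\text{with equality only if }B=C.\tag{5}$$
Indeed, by Dubuc (1977), equality forces $\varphi1_B$ to be almost everywhere a multiple of a translate of $\varphi1_C$. For Gaussian densities the translation must be zero.

**Lemma 5.** *Let $\mathcal G$ be admissible of full rank.*

*(a) Let $T:\mathbb R^d\to P_0\mathbb Q^d$ be Borel with finite range. Suppose that $n(T(z)-T(z'))\cdot(z-z')\ge0$ whenever $T(z)\ne T(z')$. Then the law of $(T(Z),Z)$ is the unique limit coupling with first marginal $T_\#\gamma$.*

*(b) If $f_k\in\mathcal G$ and $\Pi_{f_k}\to\Pi_g$ for a flow $g$, then $f_k\to g$ locally uniformly.*

*(c) If $g$ is a flow and $g^{-1}$ is a pointwise limit of maps as in (a), then $g$ is a locally uniform limit of members of $\mathcal G$.*

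For monotone families, (a) is closely related to the theorem of Saks & Yu (2005) that monotone maps with finite range on a convex domain are cyclically monotone. The proof below also covers nonlinear $n$.

*Proof.* (a) Put $\mu=T_\#\gamma$ and take a limit coupling for $\mu$. For each atom $x$, let $B_x$ be the closed convex hull of $T^{-1}(x)$, and let $C_x$ be that of the cell of $x$.

In each of the three systems $(B_x)$, $(C_x)$ and $(\frac12(B_x+C_x))$, the sets indexed by $x\ne y$ are separated by a hyperplane with normal $n(x-y)$. So they overlap in null sets. It follows that $\gamma(B_x)=\gamma(C_x)=\mu(\{x\})$ and $\sum_x\gamma(\frac12(B_x+C_x))\le1$. By (5), $B_x=C_x$ for all $x$, which identifies the coupling.

(b) Choose $w_1,\dots,w_d\in\mathcal D$ whose normals $n_i$ form a basis. Let $x_k\to x$, and let $\varepsilon>0$ be rational. For each of the points $y=x\pm\varepsilon w_i$ there are $y_k\to y$ with $f_k(y_k)\to g(y)$. By (1) and the cone rule,
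$$(\pm n_i+o(1))\cdot(f_k(y_k)-f_k(x_k))\ge0.$$
These $2d$ inequalities show that $f_k(x_k)$ is bounded. They also show that each limit point $\zeta$ satisfies
$$n_i\cdot g(x-\varepsilon w_i)\le n_i\cdot\zeta\le n_i\cdot g(x+\varepsilon w_i).$$
Letting $\varepsilon\to0$ gives $\zeta=g(x)$.

(c) Limit couplings form a closed set. By (a) this set contains $\Pi_g$, and (b) applies. ∎

**Proof of Proposition 3.** The family is admissible of full rank, with $n(w)=w/|w|$ on $R$. Let $g=\nabla F$ be a CP-Flow. Enumerate $P_0\mathbb Q^d$, and let $T_k(z)$ be the first maximizer of $x\cdot z-F(x)$ among the first $k$ points. Each $T_k$ is monotone. The concave objective has the unique maximizer $g^{-1}(z)$ on $\mathbb R^d$, so $T_k(z)\to g^{-1}(z)$. Apply Lemma 5(c). ∎

## D Classification Proof

For a family $\mathcal G$ of $C^1$ flows of $\mathbb R^d$, let $\Lambda(\mathcal G)$ be the space of pairs $(c,C)\in\mathbb R^d\times\mathbb R^{d\times d}$ such that
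$$x\mapsto c\cdot f(x)+\langle C,Df(x)\rangle$$
is constant for each $f\in\mathcal G$. The constant may depend on $f$.

**Lemma 6.** *Let $\mathcal G$ be an admissible family of $C^1$ flows of full rank.*

*(a) If $\mathcal G$ is monotone, then every $(c,C)\in\Lambda(\mathcal G)$ has $c=0$ and $C$ skew-symmetric.*

*(b) If $d=2$ and $\Lambda(\mathcal G)\ne0$, then $\mathcal G$ is monotone after a linear change of data coordinates.*

*Proof.* Let $(c,C)\in\Lambda(\mathcal G)$. The defining identity passes to locally uniform limits in the sense of distributions.

Take any $w_1,\dots,w_d\in\mathcal D$ whose normals $n_i$ form a basis. By the cone rule the $w_i$ satisfy no rational relation. They lie in $P_0\mathbb Q^d$, so they also form a basis. Let $(v_i)$ and $(m_i)$ be the bases dual to $(w_i)$ and $(n_i)$. For increasing diffeomorphisms $\alpha_i$ of $\mathbb R$, put
$$g(x)=\sum_i\alpha_i(v_i\cdot x)\,m_i,\qquad\text{so that}\qquad g^{-1}(z)=\sum_i\alpha_i^{-1}(n_i\cdot z)\,w_i.$$
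Approximate each $\alpha_i^{-1}$ by nondecreasing step functions with finitely many rational values. By the cone rule, the resulting maps satisfy the hypothesis of Lemma 5(a). By Lemma 5(c), the identity therefore holds for $g$. This means that
$$(c\cdot m_i)\,\alpha_i+(m_i\cdot Cv_i)\,\alpha_i'$$
is constant for each $i$. The choices $\alpha_i(t)=t$ and $\alpha_i(t)=t+t^3$ give $c=0$ and $m_i\cdot Cv_i=0$.

(a) Here $n_i=w_i/|w_i|$, so $m_i$ is parallel to $v_i$. Thus $v\cdot Cv=0$ on a dense set of directions, and $C$ is skew-symmetric.

(b) Take $C\ne0$, and let $A=CJ$, where $J$ is the quarter turn. We have $v_1\perp w_2$ and $m_1\perp n_2$, and $w_2\in\mathcal D$ is arbitrary. So $Aw=t(w)n(w)$ on $\mathcal D$ for some scalars $t(w)$.

If $A$ had rank one, then $n$ would take values in its range on a dense subset of $\mathcal D$. By (1) this would contradict full rank. So $A$ is invertible. For nonparallel $w,w'$, the cone rule applied to $w+w'$ shows that $t(w)$ and $t(w')$ have the same sign. Hence $t$ has constant sign, and we conclude as in Lemma 4, with $A$ or $-A$. ∎

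Part (a) of the next lemma is an elementary relative of the stability theorem of De Philippis & Figalli (2013).

**Lemma 7.** *Let $g_k$ be monotone $C^1$ diffeomorphisms of $\mathbb R^d$.*

*(a) Suppose the $g_k$ are CP-Flows and $\mu_{g_k}\to\mathcal N(0,S^{-2})$ in TV, where $S$ is symmetric positive definite. Then $(g_k(x),Dg_k(x))\to(Sx,S)$ locally in measure.*

*(b) Suppose $\mu_{g_k}$ converges weakly to the uniform law $\nu$ on $\{\pm1\}^d$, and the skew-symmetric part of $Dg_k$ is a constant matrix $\Omega_k$. Then $\Omega_k\to0$.*

*Proof.* The family of all monotone flows is universal by Theorem 4(b), which is proved independently in Appendix E. It is therefore admissible. It has full rank and $R=\mathbb R^d\setminus\{0\}$, so Lemma 5 applies to it with $P_0=I$.

(a) Every limit point of $\Pi_{g_k}$ has cyclically monotone support. By Theorem 1 and Lemma 5(b), $g_k(x)\to Sx$ locally uniformly. Put $H_k=S^{-1/2}Dg_kS^{-1/2}$. Then $\operatorname{tr}H_k\to d$ as distributions, and convergence of the densities gives $\det H_k\to1$ in $L^1_{\rm loc}$.

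The functions $\operatorname{tr}H_k-d(\det H_k)^{1/d}$ are nonnegative and tend to $0$ as distributions, hence in $L^1_{\rm loc}$. So $\operatorname{tr}H_k\to d$ and $\det H_k\to1$ locally in measure. By the equality case of the arithmetic–geometric mean inequality, $H_k\to I$ locally in measure.

(b) By Lemma 5(a), $\Pi_{g_k}$ tends to the law of $(\operatorname{sgn}Z,Z)$, with the sign taken coordinatewise. So for each vertex $y$ of the cube there are $y_k\to y$ with $g_k(y_k)\to0$.

Let $x_k\to x\in(-1,1)^d$. Monotonicity gives $(y_k-x_k)\cdot g_k(x_k)\le o(1)$ for each of the finitely many vertices. Choosing the vertex with the signs of $g_k(x_k)$ yields
$$(1-\|x\|_\infty-o(1))\,\|g_k(x_k)\|_1\le o(1).$$
Thus $g_k\to0$ locally uniformly in the open cube. Hence $Dg_k\to0$ there as distributions, and $\Omega_k\to0$. ∎

**Proof of Theorem 4(a).** Choose coordinates as in (∗). By Lemmas 4 and 6(b), we may assume that each $\mathcal G_j$ is either monotone, or planar with $\Lambda(\mathcal G_j)=0$. By Lemma 6(a), in both cases
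$$\dim\Lambda(\mathcal G_j)\le\tbinom{d_j}{2}.\tag{6}$$

*Step 1: concavity produces linear constraints.* Write $D_j$ for the derivative in $x_j$, and put
$$\mathcal J_jf(x)=(f_j(x),D_jf_j(x)),\qquad \mathcal Jf=(\mathcal J_1f,\dots,\mathcal J_mf).$$
By shift invariance, the set $K$ of all values $\mathcal Jf(x)$ equals $\{\mathcal Jf(0):f\in\mathcal F\}$, so it is convex. Let $L=\operatorname{span}(K-K)$. The function
$$(z_j,M_j)_j\mapsto\sum_j\big(-\tfrac12|z_j|^2+\log|\det M_j|\big)$$
is concave on $K$. Its second derivative at a relative interior point gives
$$\sum_j\Big(|a_j|^2+\operatorname{tr}\big((M_j^{-1}B_j)^2\big)\Big)\ge0\qquad\text{for all }(a_j,B_j)_j\in L.$$
This quadratic form is negative definite on the subspace where all $a_j$ vanish and all $M_j^{-1}B_j$ are skew-symmetric. So $L$ meets that subspace trivially, and
$$\dim L^\perp\ge\sum_j\tbinom{d_j}{2}.\tag{7}$$

*Step 2: universality identifies the constraints.* An element $(c_i,C_i)_i\in L^\perp$ makes $\sum_i(c_i\cdot f_i+\langle C_i,D_if_i\rangle)$ independent of $f$ and $x$. Let $L_j^\perp$ consist of the elements whose components after the $j$-th vanish. Terms with $i<j$ do not depend on $x_j$. So taking the $j$-th component embeds $L_j^\perp/L_{j-1}^\perp$ in $\Lambda(\mathcal G_j)$.

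By (6) and (7), each embedding is onto and equality holds in (6). In particular every $\mathcal G_j$ is monotone. Moreover, every pair $(0,C)$ with $C$ skew-symmetric is the $j$-th component of an element of $L_j^\perp$. Hence there are affine maps $\Theta_j$, independent of $f$, with
$$\tfrac12\big(D_jf_j-(D_jf_j)^\top\big)=\Theta_j(\mathcal J_1f,\dots,\mathcal J_{j-1}f).\tag{8}$$
For $j=1$ the right side is a constant. For every $j$ it is independent of $x_j$.

*Step 3: the right side of (8) vanishes.* We use induction on $j$. Suppose that $D_if_i$ is symmetric for all $i<j$ and all $f$. Then the $i$-th sections, being monotone, are CP-Flows.

Fix symmetric positive definite matrices $S_i$ for $i<j$, and put $q_i=\mathcal N(0,S_i^{-2})$. Let $\nu_k=\nu*\mathcal N(0,I/k)$, where $\nu$ is uniform on $\{\pm1\}^{d_j}$. By universality, choose $f^k\in\mathcal F$ with
$$\mathrm{TV}\big(\mu_{f^k},\ q_1\otimes\dots\otimes q_{j-1}\otimes\nu_k\otimes\gamma\big)\to0,$$
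where $\gamma$ covers the remaining blocks, if any.

As in (4), for each $i\le j$ the TV distance between $\mu_{f_i^k(a,\cdot)}$ and the $i$-th factor tends to $0$ in $L^1(q_1\otimes\dots\otimes q_{i-1})$. After passing to a subsequence, it tends to $0$ for almost every $a$.

For $i<j$, Lemma 7(a) and dominated convergence show that $\mathcal J_if^k\to(S_ix_i,S_i)$ in probability under $q_1\otimes\dots\otimes q_{j-1}$. For $i=j$, Lemma 7(b) shows that the right side of (8), evaluated at $f^k$, tends to $0$ almost everywhere. Therefore
$$\Theta_j\big((S_ix_i,S_i)_{i<j}\big)=0$$
for almost every $(x_i)_{i<j}$, and by continuity for all.

The $S_i$ were arbitrary, so these arguments include every value of $(\mathcal J_if)_{i<j}$ with $f\in\mathcal F$. By (8), $D_jf_j$ is symmetric for every $f$. This completes the induction. All sections are monotone with symmetric Jacobian, so $\mathcal F\subset\mathcal C_{\mathbf d}$. ∎

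**Proof of Theorem 4(c).** The Jacobians of $\mathcal C_{\mathbf d}$ span the space of block lower triangular matrices with symmetric diagonal blocks. Its dimension is $d(d+1)/2$ for every $\mathbf d$.

Suppose $\mathcal F\supset\mathcal C_{\mathbf d}$ satisfies the hypotheses of (a). By (a), its Jacobians span a space of dimension at most $d(d+1)/2$, hence the same space. For $f\in\mathcal F$, each $(1-t)\mathrm{id}+tf$ with $0\le t\le1$ is a diffeomorphism. So the diagonal blocks of $Df$ are positive definite, and $f\in\mathcal C_{\mathbf d}$.

The linear members of $\mathcal C_{\mathbf d}$ show that $N(w)=\{(w_1/|w_1|,0)\}$ whenever the first block $w_1$ is nonzero. Thus $N$ determines $d_1$, the first latent block and the data subspace $\{x_1=0\}$. An equivalence between two of the families must respect these, and so induces an equivalence of their families $\mathcal F'$ from Appendix B. By induction the types agree. ∎

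**Proof of Corollary 5.** We have $N(Qw)=QN(w)$ for every signed permutation matrix $Q$. So $E$ is invariant under these matrices, and $E=\mathbb R^d$. The proof of Theorem 4(a) then has a single block. It gives $f(x)=(\nabla F)(Ax)$, where $F$ is convex and the invertible matrix $A$ is independent of $f$.

On $R$ we have $n(w)=Aw/|Aw|$. Hence $Q^\top AQ$ is a positive multiple of $A$, and the multiple is $1$ by comparing norms. A matrix that commutes with all signed permutations is scalar, and its sign gives the two cases. ∎

## E Universality Proofs

**Lemma 8.** *Let $q$ be a probability density, $g\in BV_{\rm loc}(\mathbb R^d;\mathbb R^d)$, and $B$ a Borel set with $g_\#(q|_B)\le\gamma$. Let $\rho_\varepsilon$ be a standard mollifier and $M$ a matrix. Suppose the maps $g_\varepsilon(x)=(g*\rho_\varepsilon)(x)+\varepsilon Mx$ are diffeomorphisms. Then*
$$\limsup_{\varepsilon\to0}\mathrm{TV}(\mu_{g_\varepsilon},q)\le1-q(B).$$

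*Proof.* Let $\nabla g$ be the density of the absolutely continuous part of $Dg$. By differentiation of measures, $(g_\varepsilon,Dg_\varepsilon)\to(g,\nabla g)$ almost everywhere.

A $BV$ map has approximate differential $\nabla g$ almost everywhere (Ambrosio et al., 2000, Theorem 3.83). So, up to a null set, $\mathbb R^d$ is a countable union of compact sets on each of which $g$ is Lipschitz (Federer, 1969, 3.1.8). For compact $B'\subset B$ inside one of these sets, the area formula gives
$$q(B')\le\gamma(g(B'))\le\int_{B'}\varphi(g)\,|\det\nabla g|.$$
Hence $\lim_\varepsilon p_{g_\varepsilon}\ge q$ almost everywhere on $B$. Apply dominated convergence to $\mathrm{TV}(\mu_{g_\varepsilon},q)=\int(q-p_{g_\varepsilon})_+$. ∎

**Proof of Theorem 4(b).** Shift invariance is clear. The gradient of a differentiable convex function on $\mathbb R^r$ is onto exactly when the function grows superlinearly. Superlinear growth and positive definiteness of the Hessian survive convex combinations, so $\mathcal C_{\mathbf d}$ is convex. The likelihood is concave because $\log\det$ is concave on positive definite matrices.

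For universality, first take one block. Let $\nabla F$ push $q$ to $\gamma$, as in Theorem 1. For large $t$, the function $F_t(x)=\inf_y(F(y)+t|x-y|)$ is convex and Lipschitz. Its gradient lies in $BV_{\rm loc}$ and agrees with $\nabla F$ on $B=\{|\nabla F|<t\}$. Apply Lemma 8 with $g=\nabla F_t$ and $M=I$, and let $t\to\infty$.

For several blocks, we may assume that $q$ is constant on each of finitely many cubes of a grid and zero elsewhere. The conditional law of $x_j$ is then constant on each cube of positive mass in the earlier variables. Approximate each of these finitely many laws by a smooth CP-Flow. Combine these flows by a smooth partition of unity in the earlier variables, chosen to agree with the indicators of the cubes outside a set of small $q$-mass. The result lies in $\mathcal C_{\mathbf d}$. Its TV error is at most the sum over $j$ of the $q$-averaged conditional errors, which is as small as we wish. ∎

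**Proof of Proposition 6.** Each $f\in\mathcal E$ has positive Jacobian determinant. It satisfies $\|f(x+w)-f(x)\|_\infty\ge\varepsilon\|w\|_1$, as one sees from $f_1$ when $w_1w_2\ge0$ and from $f_2$ otherwise. So it is a diffeomorphism. Convexity and shift invariance are clear.

The family contains an open set of linear maps, so it is not triangular in any linear coordinates. For $w$ in the open positive quadrant, the increments of its linear members fill $\{z_1>0\}$, so $N(w)=\{(1,0)\}$. If $\mathcal E$ were equivalent to a monotone family, an invertible matrix would map this quadrant into a line, which is impossible.

For universality we combine the entropy splitting argument of Csiszár et al. (1990) with the rectangle placement of Murata et al. (1996). Write $x\prec y$ if $x_1<y_1$ and $x_2<y_2$. Write $x\prec'y$ if $x_1>y_1$ and $x_2<y_2$.

Take $k$ points with pairwise distinct first coordinates and pairwise distinct second coordinates. Any two are comparable in exactly one of the two orders. Maximize $\frac1k\sum_i\log a_i$ over $a_i>0$, subject to $\sum_{i\in c}a_i\le1$ for every $\prec$-chain $c$. The optimality conditions give multipliers $\tau_c\ge0$ with
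$$b_i:=\frac1{ka_i}=\sum_{c\ni i}\tau_c,\qquad\sum_c\tau_c=\sum_ia_ib_i=1.$$
A $\prec'$-chain meets a $\prec$-chain at most once. So the $b_i$ sum to at most $1$ on every $\prec'$-chain.

Let $s_i$ be the largest $a$-weight of a $\prec$-chain ending at $i$, and put $I_i=(s_i-a_i,s_i)\subset(0,1)$. If $i\prec j$, then $I_i$ lies to the left of $I_j$. Define $I_i'$ in the same way from $b$ and $\prec'$. The rectangles $I_i\times I_i'$ are disjoint and have area $1/k$, so they tile the unit square up to a null set.

Apply the Gaussian quantile function in each coordinate. We obtain a coupling of the empirical measure of the points with $\gamma$, such that any two points $(x,z),(y,z')$ of its support satisfy
$$x\prec y\Rightarrow z_1\le z_1',\qquad x\prec'y\Rightarrow z_2\le z_2'.\tag{9}$$
Property (9) survives weak limits. Hence every density $q$ has a coupling $\Pi$ with $\gamma$ that satisfies it.

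Put $g_1(x)=\sup\{z_1:(y,z)\in\operatorname{supp}\Pi,\ y\prec x\}$, with values in $[-\infty,\infty]$. This function is nondecreasing in both variables. If $(x,z)\in\operatorname{supp}\Pi$, then
$$g_1(x)\le z_1\le g_1(x+t(1,1))\qquad\text{for all }t>0.$$
On each diagonal line $g_1$ has at most countably many jumps, so $z_1=g_1(x)$ holds $\Pi$-almost surely. Define $g_2$ in the same way from $\prec'$. Then $g_\#q=\gamma$.

Truncate both components of $g$ to $[-t,t]$. The result lies in $BV_{\rm loc}$, and its partial derivatives are measures with the signs required in $\mathcal E$. Apply Lemma 8 with
$$M=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad B=\{\|g\|_\infty<t\}.$$
The smoothed maps belong to $\mathcal E$, and $q(B)\to1$ as $t\to\infty$. ∎
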